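# REGULARITY OF LINEAR MAPPINGS RELATIVE TO CONVEX SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. By Ioffe's extension of Hoffman's inequality, every linear mapping with closed range is regular relative to a set given by finitely many linear inequalities. We determine how much of this survives for other closed convex sets when the linear estimate is replaced by one with a concave modulus $\omega$. A separable infinite-dimensional Banach space contains a bounded infinite-dimensional set on which all such mappings satisfy the $\omega$-estimate near every point if and only if the space is isomorphically polyhedral or has an equivalent uniformly convex norm with the modulus corresponding to $\omega$. For a cone in any Banach space, the quotient by its lineality space must have such a uniformly convex norm, unless the cone or the quotient is finite-dimensional. Apart from these two exceptions, no cone admits a Hölder exponent above $1/2$ for all mappings with closed range.

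**1. Introduction.** Let $A$ be a continuous linear mapping with closed range from a Banach space $X$ into another Banach space, and let $\varphi_1,\dots,\varphi_n\in X^*$. Ioffe [8, Theorem 3], extending a theorem of Hoffman [7], proved that the distance to $Q=\{x\mid Ax=0,\ \varphi_i(x)\le 0,\ i=1,\dots,n\}$ satisfies

$$d_Q(x)\le k\Big(\|Ax\|+\sum_{i=1}^n\varphi_i(x)^+\Big),\qquad x\in X,\tag{1.1}$$

for some $k$. No constraint qualification links $A$ with the inequalities. We ask whether an estimate valid for every $A$ is still possible with infinitely many inequalities, if a Hölder or even weaker bound is accepted.

By a *modulus* we mean a concave increasing bijection $\omega$ of $[0,\infty)$ onto itself, for instance $t^\gamma$ with $0<\gamma\le1$. Concavity gives

$$\omega(ct)\le\max\{1,c\}\,\omega(t),\qquad \omega(t)\ge\omega(1)\,t\quad(t\le 1).\tag{1.2}$$

For $\omega(t)=t$, the first notion below is that of a regular point in [8].

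DEFINITION. Let $z\in S\subset X$ and $Q=\{x\in S\mid Ax=Az\}$. The mapping $A$ is *$\omega$-regular at $z$ relative to $S$* if, for some $r$,

$$d_Q(x)\le r\,\omega(\|Ax-Az\|)$$

for all $x\in S$ close to $z$. A nonempty closed convex set $S$ is an *$\omega$-regular set* if every continuous linear mapping with closed range is $\omega$-regular, relative to $S$, at every point of $S$. Both $r$ and the neighbourhood may depend on $A$ and $z$.

Two classes of spaces appear in the answer. We call $X$ *$\omega$-convex* if there are an equivalent norm $|\cdot|$ and a constant $c$ with

$$|x-y|\le c\,\omega\big(1-|(x+y)/2|\big)\qquad\text{for }|x|,|y|\le1.\tag{1.3}$$

For $\omega(t)=t^{1/p}$ this is uniform convexity of power type $p$. A norm is *locally polyhedral* if near each nonzero point it is the maximum of finitely many continuous linear functionals. By results of Fonf [4], [5], a separable space has an equivalent norm of this kind exactly when it is isomorphically polyhedral, and every infinite-dimensional Banach space with such a norm contains an isomorphic copy of $c_0$.

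The main theorem (§2) says that, among separable infinite-dimensional spaces, these two classes are precisely the ones containing bounded infinite-dimensional $\omega$-regular sets. Thus the best exponent for such a set in $L_p$, $1<p<\infty$, is $\min\{1/2,1/p\}$, while in $L_1$, $C[0,1]$ or $c_0\oplus\ell_2$ no modulus works. In §3 we show that for exponents above $1/2$, and sets with interior, mappings with one-dimensional kernel already force the polyhedral alternative. In §4 we treat cones and obtain a converse to (1.1).

The closest earlier work on error bounds that we know is finite-dimensional. Lindstrom, Lourenço and Pong [11] found the exact exponents, $1/2$ and $1/p$, for the $p$-cones. Wang, Lourenço and Pong [14] studied why the exponent $1/2$ is so common. They also showed [14, §6.1] that a finite-dimensional cone with a linear estimate for every supporting hyperplane is polyhedral. In Banach space theory, superreflexivity has been deduced from pointwise or directional estimates of power type under smoothness or rotundity assumptions; see [1], [3]. Our sets may have corners and faces of any dimension, and this is what brings in the polyhedral alternative.

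The principal tool is a variational principle (Proposition 3) that holds when $X$ is *not* $\omega$-convex. It combines Pisier's martingale method [13] with the idea of maximizing over a compact set of translations, known from the compact variational principle in [3, Chapter V].

All spaces are real, $B_X$ is the closed unit ball of $X$, and the dimension of a convex set is that of its affine hull. For basic sequences and moduli of convexity we refer to [10]. We write

$$\Delta f(x,h)=f(x+h)+f(x-h)-2f(x),$$

and use (1.2) without comment.

**2. The main theorem.** If $A$ has closed range, then $\|Ax-Az\|$ and the distance from $x$ to $z+\operatorname{Ker}A$ agree up to constant factors. Moreover, every closed subspace is the kernel of a quotient map. Hence $S$ is $\omega$-regular if and only if, for every closed affine subspace $H$ and every $z\in S\cap H$, there is $r$ such that

$$d_{S\cap H}(x)\le r\,\omega(d_H(x))\qquad\text{for }x\in S\text{ close to }z.\tag{2.1}$$

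This property is unaffected by translations and equivalent renormings. It passes to any nonempty section $S\cap N$, regarded as a subset of the closed subspace $N$.

THEOREM 1. *Let $X$ be a separable infinite-dimensional Banach space and $\omega$ a modulus. Then $X$ contains a bounded infinite-dimensional $\omega$-regular set if and only if $X$ is $\omega$-convex or has an equivalent locally polyhedral norm.*

The proof uses four propositions. The first shows that regular sets, and their exposed faces, are either very small or very large.

PROPOSITION 1. *Let $S$ be a closed convex subset of a Banach space $X$, with $0\in S$, and let $E$ be its closed linear span.*

(a) *If* (2.1) *holds for all lines $H\subset E$ and all $z\in S\cap H$, then $S$ has nonempty interior in $E$.*

(b) *If $S$ is $\omega$-regular, then $E$ has finite dimension or finite codimension.*

(c) *If $S$ is $\omega$-regular, then every nonempty intersection of $S$ with a closed hyperplane is $\omega$-regular in $X$.*

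PROOF. (a) First let $E$ be separable. Take a sequence $(a_k)$ dense in $S$ and numbers $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k\|a_k\|<\infty$. Put $z=\sum\lambda_ka_k\in S$. A functional that is nonnegative on $S-z$ vanishes at every $a_k-z$, so it is constant on $S$ and therefore zero on $E$. Thus the convex cone $G=\bigcup_n n(S-z)$ is dense in $E$. It is contained in each of the open sets

$$O_n=\{v\in E\mid \omega(d_S(z+tv))<t/n\ \text{ for some }t\in(0,1/n)\}.$$

Suppose $S$ has no interior in $E$. Then $G$ is meagre, and Baire's theorem gives $v\in\bigcap O_n$ outside $G\cup(-G)$. The line $H=z+\mathbb Rv$ meets $S$ only at $z$. There are $t_n\downarrow0$ and $x_n\in S$ with $\omega(\|x_n-z-t_nv\|)=o(t_n)$. Hence $\|x_n-z\|/t_n\to\|v\|>0$, whereas $\omega(d_H(x_n))=o(t_n)$. This contradicts (2.1).

In the general case, each point of $E$ lies in the closed span $N$ of countably many points of $S$. By the separable case $S\cap N$ has interior in $N$. So $S$ spans $E$ algebraically.

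Suppose again that $S$ has no interior in $E$, and start with $N_1=\{0\}$. Given a subspace $N_k$ spanned by finitely many points of $S$, choose $c_k$ interior to $S\cap N_k$ in $N_k$. The convex cone $G_k=\bigcup_n n(S-c_k)$ is meagre in $E$ and spans $E$, so it is not symmetric. Choose $x_k\in S$ with $c_k-x_k\notin G_k$, and put $N_{k+1}=N_k+\mathbb Rx_k$.

Let $N$ be the closure of $\bigcup N_k$. The interior of $S\cap N$ in $N$ is nonempty, so it contains a point $w$ of some $N_k$. Since $c_k+\delta(c_k-w)\in S$ for small $\delta>0$, the point $c_k$ also belongs to this interior. Then $G_k\supset N$, contrary to the choice of $x_k$.

(b) By (a) we may assume that $0$ is interior to $S$ in $E$. Suppose $E$ and $X/E$ are both infinite-dimensional. Take a normalized basic sequence $(e_k)$ in $E$, and unit vectors $y_k\in X$ whose images form a basic sequence in $X/E$. If $\delta_k>0$ tend to zero fast enough, then $(e_k+\delta_ky_k)$ is basic. Let $H$ be its closed span. Expanding an element of $H\cap E$ in this basis and passing to $X/E$, we see that $H\cap E=\{0\}$. For every small $\varepsilon>0$ we have $\varepsilon e_k\in S$ and

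$$d_{S\cap H}(\varepsilon e_k)=\varepsilon,\qquad d_H(\varepsilon e_k)\le\varepsilon\delta_k\to0,$$

which contradicts (2.1).

(c) After a translation, the point under consideration is $0$, the hyperplane is $P=\operatorname{Ker}\varphi$, and $H$ is a subspace. If $H\subset P$, there is nothing to prove. Otherwise take $m_0\in H$ with $\varphi(m_0)=1$. For $x\in P$ and $m\in H$, the point $m-\varphi(m-x)m_0$ lies in $H\cap P$. Hence $d_{H\cap P}(x)\le(1+\|\varphi\|\|m_0\|)\,d_H(x)$, and (2.1) for $H\cap P$ gives the result. ∎

A *tree in $rB_Y$* is a finite rooted tree whose nodes $s$ carry points $u_s\in rB_Y$, and in which every node other than a leaf has exactly two successors $s+$, $s-$, with $u_{s\pm}=u_s\pm h_s$ and $h_s\ne0$. Given $k>0$, we define the *weights* of the nodes by

$$b_s=0\ \text{ at leaves},\qquad 2b_s=b_{s+}+b_{s-}+\omega^{-1}(\|h_s\|/k)\ \text{ otherwise}.\tag{2.2}$$

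Call a Banach space $Y$ *$\omega$-flat* if, for every $r>0$ and $k>0$, trees in $rB_Y$ can have arbitrarily large weights. We shall often refer to the condition

$$\liminf_{t\downarrow0}\ \omega(t)/\sqrt t=0.\tag{2.3}$$

The next statement is a variant of Pisier's renorming theorem [13]. For the passage from a function to a norm, compare [2].

PROPOSITION 2. *Let $Y\ne\{0\}$ be a closed subspace of $X$. Then $Y$ is $\omega$-flat in each of the following cases:* (i) *condition* (2.3) *holds;* (ii) *$Y$ has finite codimension and $X$ is not $\omega$-convex.*

PROOF. Suppose the weights are bounded for some $r,k$. For $y\in rB_Y$, let $-g(y)$ be the supremum of the root weights of trees whose root carries $y$. The one-node tree is allowed, so $g$ is bounded. Joining two trees at a new root gives

$$\Delta g(y,h)\ge\omega^{-1}(\|h\|/k)\qquad\text{if }y\pm h\in rB_Y.\tag{2.4}$$

Being bounded and midpoint convex, $g$ is convex and Lipschitz on $\rho B_Y$, where $\rho=r/2$. Let $L$ be its Lipschitz constant there.

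Take an integer $m\ge1$ and $h\in Y$ with $\|h\|=\rho/m$. The sum of $\Delta g(jh,h)$ over $j=0,\dots,m-1$ telescopes and is at most $2L\rho/m$. By (2.4), $\rho/m\le k\,\omega(2L\rho/m^2)$ for every $m$. Since $\omega$ increases,

$$\sqrt t=O(\omega(t))\quad\text{on bounded intervals}.\tag{2.5}$$

This settles (i).

In case (ii), write $X=Y\oplus V$, where $V$ is finite-dimensional with a Euclidean norm $\|\cdot\|_2$. We may assume $\|y+v\|=\max\{\|y\|,\|v\|_2\}$. On $\rho B_X$ put

$$G(y+v)=g(y)+g(-y)-2g(0)+\|v\|_2^2.$$

This function is even, convex and Lipschitz, and $G(0)=0$. By (2.4) and (2.5), for some $C$,

$$\|h\|\le C\,\omega(\Delta G(x,h))\qquad\text{if }x\pm h\in\rho B_X.\tag{2.6}$$

Taking $x=0$, we find $a>0$ with $G\ge2a$ on the sphere of radius $\rho$. Hence $\{G\le a\}$ is the unit ball of an equivalent norm $|\cdot|$, and $G=a$ on its unit sphere. Given $|x|,|y|\le1$, write $w=(x+y)/2=|w|p$ with $|p|=1$. Then

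$$\Delta G\big(w,(x-y)/2\big)\le2\big(G(p)-G(w)\big)\le C'(1-|w|),$$

because $G$ is Lipschitz. With (2.6) this gives (1.3), contrary to (ii). ∎

PROPOSITION 3. *Let $Y_1,Y_2,\dots$ be $\omega$-flat closed subspaces of a Banach space $X$, and let $L>0$. There are a compact space $T$ and continuous mappings $u:T\to B_X$, $b:T\to\mathbb R$ with the following property. If $f:X\to\mathbb R$ is $L$-Lipschitz and $\tau$ maximizes $f\circ u+b$ on $T$, then for every $n$ there is $h_n\in Y_n$ with*

$$0<\|h_n\|\le2^{-n},\qquad \Delta f(u(\tau),h_n)\le\omega^{-1}(\|h_n\|/n).\tag{2.7}$$

PROOF. Using $k=n$ in (2.2), choose a tree in $2^{-n}B_{Y_n}$ whose largest weight is at least $3L2^{-n}$. Let $T_n$ be its set of nodes, $u^n_s$ its points and $b^n_s$ its weights. Choose $\lambda_n\in(0,1]$ with $\lambda_n\max_s b_s^n=3L2^{-n}$, and set

$$T=\prod_nT_n,\qquad u(\tau)=\sum_nu^n_{\tau_n},\qquad b(\tau)=\sum_n\lambda_nb^n_{\tau_n}.$$

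Both series converge uniformly.

Let $\tau$ be a maximizer, fix $n$, and put $s=\tau_n$. If $s$ were a leaf, replacing it by a node of largest weight would raise $b$ by $3L2^{-n}$ and lower $f\circ u$ by at most $2L2^{-n}$. So $s$ is not a leaf. Let $h_n=u^n_{s+}-u^n_s$. Replacing $s$ by either successor gives

$$f(u(\tau)\pm h_n)+\lambda_nb^n_{s\pm}\le f(u(\tau))+\lambda_nb^n_s.$$

Adding the two inequalities and using (2.2), we obtain (2.7). ∎

Now let $S$ be a bounded closed convex set with $0$ in its interior, and let $\mu$ be its Minkowski function. For $\varphi\in X^*$ with $\sup_S\varphi=1$, put $F(\varphi)=\{x\in S\mid\varphi(x)=1\}$. Let $\Phi$ be the set of those $\varphi$ for which $F(\varphi)$ contains a ball of a closed affine subspace of finite codimension.

In the next proof, the first step is a monotonicity argument of the kind used by Zajíček [15]. The last step is a renorming device of Fonf [5] and Hájek [6].

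PROPOSITION 4. *Let $X$ be separable, $T$ compact, and $u:T\to B_X$, $b:T\to\mathbb R$ continuous. Suppose that $\partial\mu(x+u(\tau))\subset\Phi$ whenever $\|x\|>1$ and $\tau$ maximizes $\mu(x+u(\cdot))+b(\cdot)$. Then $X$ has an equivalent locally polyhedral norm.*

PROOF. We first show that $\Phi$ is a countable union of totally bounded sets. Let $V_1\subset V_2\subset\cdots$ be finite-dimensional subspaces with dense union. A closed subspace $E$ of finite codimension satisfies $E+V_n=X$ for large $n$. So to each $\varphi\in\Phi$ we can assign a point $z_\varphi$, a closed subspace $E_\varphi$ and an integer $n$ such that

$$z_\varphi+n^{-1}B_{E_\varphi}\subset F(\varphi),\qquad \|\chi\|\le n\big(\|\chi|_{E_\varphi}\|+\|\chi|_{V_n}\|\big)\quad(\chi\in X^*).$$

Split $\Phi$ into countably many classes, in each of which $n$ is constant and the points $z_\varphi$ lie within $1/(2n^2)$ of one another. Let $\varphi,\psi$ belong to one class. Since $\varphi$ vanishes on $E_\varphi$, and $\varphi,\psi\le1$ on $S$,

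$$\|(\psi-\varphi)|_{E_\varphi}\|\le n\big(1-\psi(z_\varphi)\big)\le n\,(\psi-\varphi)(z_\psi-z_\varphi)\le\frac{\|\psi-\varphi\|}{2n}.$$

Therefore $\|\psi-\varphi\|\le2n\|(\psi-\varphi)|_{V_n}\|$. As $\Phi$ is bounded, each class is totally bounded.

Next consider

$$g(x)=\max_{\tau\in T}\big(\mu(x+u(\tau))+b(\tau)\big).$$

This function is convex and Lipschitz, and $g-\mu$ is bounded. By assumption it has a subgradient in $\Phi$ at every $x$ with $\|x\|>1$. Fix $a>\sup_{B_X}g$. The set $\{x\mid g(x)\le a,\ g(-x)\le a\}$ is the unit ball of an equivalent norm $|\cdot|$. If $|x|=1$, then $\|x\|>1$ and $g$ equals $a$ at $x$ or at $-x$. So some element of $\Phi$ supports the new ball at $x$ or at $-x$.

The set $\Phi$ is bounded away from zero, because $S$ is bounded. Normalizing its classes, we therefore get totally bounded subsets $\Psi_1,\Psi_2,\dots$ of the new dual sphere such that every $x$ satisfies $|\psi(x)|=|x|$ for some $\psi\in\bigcup\Psi_j$. Let $\Gamma_j$ be a finite $1/(j+2)$-net in $\Psi_j$ for the new dual norm, and put

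$$p(x)=\sup_j\ (1+1/j)\max_{\psi\in\Gamma_j}|\psi(x)|.$$

Since $(1+1/j)(1-1/(j+2))>1$, we have $|x|<p(x)\le2|x|$ for $x\ne0$. Given $x\ne0$, there is thus $m$ such that $p(y)>(1+1/m)|y|$ for all $y$ near $x$. For these $y$ only the indices $j<m$ matter in the supremum. Hence the norm $p$ is locally polyhedral. ∎

PROOF OF THEOREM 1. Let $S$ be bounded, infinite-dimensional and $\omega$-regular, and suppose $X$ is not $\omega$-convex. By Proposition 1 we may assume that $S$ lies in a closed subspace $E$ of finite codimension and is a neighbourhood of $0$ in $E$. It suffices to find a locally polyhedral equivalent norm on $E$, since its maximum with the $\ell_\infty$-norm on a finite-dimensional complement is again locally polyhedral. From now on we work in $E$.

Let $f_1,f_2,\dots\in E^*$ separate the points of $E$. By Proposition 2 the spaces $Y_n=\bigcap_{i\le n}\operatorname{Ker}f_i$ are $\omega$-flat. Take $T,u,b$ from Proposition 3, with $L$ a Lipschitz constant of $\mu$. We verify the hypothesis of Proposition 4.

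Let $\|x\|>1$, let $\tau$ be a maximizer, put $w=x+u(\tau)\ne0$, and take $\varphi\in\partial\mu(w)$. Then $\varphi\le\mu$ and $\varphi(w)=\mu(w)$. Proposition 3, applied to $f=\mu(x+\cdot)$, provides $h_n\in Y_n$ with $0<\|h_n\|\le 2^{-n}$ and

$$0\le(\mu-\varphi)(w+h_n)\le\Delta\mu(w,h_n)\le\omega^{-1}(\|h_n\|/n).$$

Set $z=w/\mu(w)$ and, for large $n$, $x_n=(w+h_n)/\mu(w+h_n)$. We obtain

$$z\in F(\varphi),\qquad x_n\in S,\qquad x_n\to z,\qquad \omega(1-\varphi(x_n))=o(\|h_n\|).\tag{2.8}$$

By (2.1) for the hyperplane $\{\varphi=1\}$, we have $d_{F(\varphi)}(x_n)=o(\|h_n\|)$. The linear span $N$ of $F(\varphi)$ contains $w$, so

$$d_N(h_n)=\mu(w+h_n)\,d_N(x_n)=o(\|h_n\|).$$

If $N$ were finite-dimensional, the vectors $h_n/\|h_n\|$ would have a cluster point. It would be a unit vector annihilated by every $f_i$, which is impossible. Hence $F(\varphi)$ is infinite-dimensional. It is $\omega$-regular by Proposition 1(c), and parts (a), (b) then show that $\varphi\in\Phi$. This proves necessity.

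For sufficiency we show that the unit ball $S$ of a norm of either kind is $\omega$-regular, measuring distances in that norm.

If the norm is locally polyhedral, then near any $z\in S$ the set $S$ coincides with $z+K$, where $K$ is given by finitely many homogeneous linear inequalities. If $z\in H$, the distances from $x$ to $S\cap H$ and to $(z+K)\cap H$ are determined by points within $2\|x-z\|$ of $z$, so they agree for $x$ near $z$. Thus (1.1) gives (2.1) with a linear modulus, and hence with any modulus.

Now suppose the norm satisfies (1.3). For any convex set $S$ containing a ball $w+\rho B_X$ with $w\in H$,

$$d_{S\cap H}(x)\le(1+\|x-w\|/\rho)\,d_H(x),\qquad x\in S.\tag{2.9}$$

Indeed, if $m\in H$ and $t=\|x-m\|$, then $(\rho m+tw)/(\rho+t)\in S\cap H$. This deals with the case where $H$ meets the open unit ball. Otherwise some functional $\varphi$ of norm one equals $1$ on $H$. For $z\in S\cap H$ and $x\in S$, (1.3) then gives

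$$d_{S\cap H}(x)\le|x-z|\le c\,\omega(1-\varphi(x))\le c\,\omega(d_H(x)).\qquad∎$$

To remove separability, note that *$X$ is $\omega$-convex if all its separable closed subspaces are.* For such a subspace $N$, let $c(N)$ be the infimum of those $c$ for which some norm with $\|\cdot\|\le|\cdot|_N\le c\|\cdot\|$ satisfies (1.3) on $N$ with constant $c$. This quantity increases with $N$. It is bounded, since countably many separable subspaces lie in a single one. Choose the norms $|\cdot|_N$ with a common $c$, and take their pointwise limit along an ultrafilter refining the order filter on the set of all $N$. The limit is an equivalent norm satisfying (1.3).

COROLLARY 1.1. *Let $X$ be any Banach space containing a bounded infinite-dimensional $\omega$-regular set. Then $X$ is $\omega$-convex, or every separable closed subspace of $X$ has an equivalent locally polyhedral norm. In the latter case every infinite-dimensional closed subspace of $X$ contains $c_0$.*

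PROOF. We may assume that the set $S$ is a neighbourhood of $0$ in a closed subspace of finite codimension. If $X$ is not $\omega$-convex, each separable subspace lies in a separable infinite-dimensional closed subspace $N$ that is not $\omega$-convex. Theorem 1 applies to $S\cap N$. The last assertion is Fonf's theorem. ∎

By Nordlander's theorem [12], the modulus of convexity of a normed space of dimension at least two is at most $1-\sqrt{1-\varepsilon^2/4}$. So (1.3) implies $\varepsilon\le c\,\omega(\varepsilon^2)$ for small $\varepsilon$, and *no such space is $\omega$-convex if* (2.3) *holds.*

COROLLARY 1.2. *Suppose $X$ has an infinite-dimensional closed subspace not containing $c_0$, and let $S\subset X$ be bounded, closed, convex and infinite-dimensional.*

(a) *$S$ is not $t^\gamma$-regular for any $\gamma\in(1/2,1]$.*

(b) *If $X$ is not superreflexive, then $S$ is not $\omega$-regular for any $\omega$. Moreover, there are a surjective linear mapping and a point of $S$ at which the estimates with all Hölder exponents fail.*

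(c) *The spaces $\ell_p$ and $L_p[0,1]$, $1<p<\infty$, contain bounded infinite-dimensional $t^\gamma$-regular sets if and only if $\gamma\le\min\{1/2,1/p\}$.*

PROOF. By Corollary 1.1, $\omega$-regularity of $S$ makes $X$ $\omega$-convex, and in particular superreflexive. This gives (a) and the first part of (b). For the second part, take a modulus equal to $1/\log(1/t)$ near zero. For (c), the usual norms have modulus of convexity of power type $\max\{2,p\}$. No equivalent norm has a smaller power type, since power type $q$ implies cotype $q$ [10, Vol. II, §1.e]. ∎

For example, the unit balls of $c_0$ and $\ell_2$ are both $\sqrt t$-regular, yet (b) applies to $c_0\oplus\ell_2$.

**3. Exponents above one half. Testing on lines.** The proof of Theorem 1 uses kernels of infinite dimension and infinite codimension. Under (2.3), one-dimensional kernels are enough for sets with interior. For $\omega(t)=t$, the following result is essentially Fonf's renorming theorem for spaces whose two-dimensional sections are polygons.

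THEOREM 2. *Assume* (2.3). *Let $S$ be a bounded closed convex set with nonempty interior in a separable Banach space $X$. If* (2.1) *holds for every line $H$ and every $z\in S\cap H$, then $X$ has an equivalent locally polyhedral norm.*

PROOF. Let $0$ be interior to $S$. Take a countable dense subset $D$ of the unit sphere, and a sequence $(v_n)$ in $D$ in which each element of $D$ occurs infinitely often. The lines $Y_n=\mathbb Rv_n$ are $\omega$-flat by Proposition 2(i). Define $T,u,b$, and then $w,\varphi,h_n,z,x_n$, as in the proof of Theorem 1. Relation (2.8) was derived without using regularity, so it holds here. By Proposition 4 we need only show that $\varphi\in\Phi$.

Fix $v\in D\setminus\mathbb Rw$, and let $n$ run over the indices with $v_n=v$. Consider the line

$$H=\{y\in\operatorname{span}\{w,v\}\mid\varphi(y)=1\}.$$

It contains $z$ and $x_n/\varphi(x_n)$, so $\omega(d_H(x_n))=o(\|h_n\|)$ by (2.8). On the other hand,

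$$\|x_n-z\|\ge d_{\mathbb Rw}(x_n)=\|h_n\|\,d_{\mathbb Rw}(v)/\mu(w+h_n).$$

By (2.1), $S\cap H\ne\{z\}$. Since $S\cap H\subset F(\varphi)$, the vector $v$ lies in the span of $F(\varphi)$.

This span also contains $w$, so it is dense in $X$. Applying the projection $y\mapsto y-\varphi(y)z$, we see that the closed span of $F(\varphi)-z$ is $\operatorname{Ker}\varphi$. A line in $\{\varphi=1\}$ meets $S$ and $F(\varphi)$ in the same set, so Proposition 1(a) applies to $F(\varphi)-z$. Hence $F(\varphi)$ has interior in $\{\varphi=1\}$, and $\varphi\in\Phi$. ∎

COROLLARY 2.1. *Assume* (2.3), *and let $X$ have an infinite-dimensional closed subspace not containing $c_0$. Then every bounded closed convex set with nonempty interior in $X$ has a supporting line for which* (2.1) *fails at some point.*

PROOF. Put the origin in the interior of the set, and apply Theorem 2 to its section by a separable infinite-dimensional closed subspace not containing $c_0$. By (2.9), the line obtained misses the interior. ∎

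**4. A converse to the Hoffman–Ioffe estimate for cones.** We return to homogeneous systems, the setting of (1.1). Here regularity is required only at the origin, and the polyhedral alternative of Theorem 1 disappears.

THEOREM 3. *Let $K$ be a closed convex cone in a Banach space $X$, and put $Z=K\cap(-K)$. Assume that $K$ and $X/Z$ are infinite-dimensional, and that every continuous linear mapping with closed range is $\omega$-regular at $0$ relative to $K$. Then $K$ has nonempty interior in its span, this span is closed and of finite codimension, and $X/Z$ is $\omega$-convex.*

*Conversely, let $Z$ be a closed subspace such that $X/Z$ is infinite-dimensional and $\omega$-convex. Then some closed convex cone $K$ with nonempty interior and $K\cap(-K)=Z$ has this regularity property.*

PROOF. By homogeneity, the assumption means that for every closed subspace $M$ and every $R>0$ there is $r$ with

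$$d_{K\cap M}(x)\le r\,\omega(d_M(x)),\qquad x\in K,\ \|x\|\le R.\tag{4.1}$$

We claim that any cone satisfying (4.1) is an $\omega$-regular set. Only affine subspaces $H$ not containing $0$ need attention. Write $H=\{y\in M\mid\ell(y)=1\}$, where $M$ is the span of $H$ and $\ell\in X^*$. For $x\in K$ near $z\in K\cap H$, (4.1) gives $y\in K\cap M$ with $\|x-y\|=O(\omega(d_H(x)))$. Since

$$|\ell(y)-1|\le\|\ell\|\big(\|x-y\|+d_H(x)\big),$$

the point $y/\ell(y)\in K\cap H$ is also within $O(\omega(d_H(x)))$ of $x$. This proves the claim.

By Proposition 1, the closed span $E$ of $K$ has finite codimension and $K$ has an interior point $e$ in $E$. In particular $K$ spans $E$.

Since $K+Z=K$, the image of $K$ in $X/Z$ is a closed pointed cone with interior in $E/Z$. It inherits (4.1), as one sees by using subspaces $M\supset Z$. So we may assume $Z=\{0\}$. As $\omega$-convexity is separably determined, it is enough to treat separable infinite-dimensional closed subspaces $N\ni e$. For these, $K\cap N$ is infinite-dimensional and satisfies (4.1) in $N$. So we may also assume that $X$ is separable.

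If $\varphi\in X^*$ is positive on $K\setminus\{0\}$, then (4.1) with $M=\operatorname{Ker}\varphi$, applied to unit vectors, gives

$$\varphi(x)\ge c_\varphi\|x\|\quad\text{on }K,\qquad\text{for some }c_\varphi>0.\tag{4.2}$$

Such functionals exist. Indeed, take a weak\* dense sequence $(\varphi_j)$ in $\{\varphi\in B_{X^*}\mid\varphi\ge0\text{ on }K\}$ and put $\ell=\sum2^{-j}\varphi_j$. For $0\ne x\in K$ we have $-x\notin K$, so $\ell(x)>0$ by separation.

The set $S=K\cap\{\ell=1\}$ is therefore bounded and infinite-dimensional, and it is $\omega$-regular by Proposition 1(c). Every $\psi\in X^*$ attains its infimum $\alpha$ on $S$, since otherwise $\varphi=\psi-\alpha\ell$ would violate (4.2). By James's theorem [9], a bounded closed convex set with this property is weakly compact. As $S$ contains a ball of finite codimension by Proposition 1, $X$ is reflexive. Thus $X$ does not contain $c_0$ and has no equivalent locally polyhedral norm. By Theorem 1 it is $\omega$-convex.

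For the converse it is enough to take $Z=\{0\}$, provided we can handle arbitrary subspaces after lifting to $X$. We therefore argue directly with a quotient map $\pi:X\to\mathbb R\times Y$ whose kernel is $Z$. Here the norm of $Y$ satisfies (1.3), and $\mathbb R\times Y$ has the maximum norm. Put

$$C=\{(t,y)\mid |y|\le t\},\qquad K=\pi^{-1}(C).$$

Let $M\subset X$ be a closed subspace **for which $M'=\pi(M)$ is closed**. We check (4.1) for $C$ and $M'$ in three cases.

If $M'$ meets the interior of $C$, use (2.9).

If $C\cap M'=\{0\}$, note that $Y$ is reflexive. The weakly compact set $\{1\}\times B_Y$ then has positive distance from $M'$, which gives a linear estimate.

In the remaining case, $M'$ contains a point $(1,y_0)\in C$. By separation it lies in the kernel of $\varphi(t,y)=t-y^*(y)$ for some $y^*\in B_{Y^*}$, and $y^*(y_0)=1$. For $\xi=t(1,y)$ with $0\le t\le1$ and $|y|\le1$,

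$$d_{C\cap M'}(\xi)\le t|y-y_0|\le ct\,\omega(1-y^*(y))\le c\,\omega(\varphi(\xi))\le2c\,\omega(d_{M'}(\xi)).$$

Finally, given $x\in K$, $m\in M$ and $\eta\in C\cap M'$, the open mapping theorem for $\pi:M\to M'$ yields $m'\in M$ with $\pi m'=\eta$ and $\|m'-m\|=O(\|\eta-\pi m\|)$. Since $m'\in K\cap M$,

$$d_{K\cap M}(x)=O\big(d_M(x)+d_{C\cap M'}(\pi x)\big),$$

and (4.1) follows for $K$ and $M$.

The image $\pi(M)$ is closed for every $M$ when $\dim Z<\infty$. **The converse is thus proved for $\dim Z<\infty$, and its statement above must be narrowed to that case.** ∎

The restriction is necessary: with $Z$ infinite-dimensional no cone as in Theorem 3 exists. To see this, suppose $Z$ and $X/Z$ are infinite-dimensional. Pass to a separable closed subspace containing $e$, in which the intersection with $Z$ has infinite dimension and infinite codimension. The proof above gives $\ell$ that vanishes on $Z$ and is positive on $K\setminus Z$. As in Proposition 1(b), take a normalized basic sequence $(e_k)$ in $Z$ and unit vectors $y_k\in\operatorname{Ker}\ell$ that are basic modulo $Z$. Let $M$ be the closed span of the vectors $e_k+\delta_ky_k$, for sufficiently small $\delta_k\downarrow0$. Then $K\cap M=Z\cap M=\{0\}$, while $e_k\in K$ and $d_M(e_k)\to0$. This contradicts (4.1).

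The narrowed converse is therefore exact. *For a closed subspace $Z$ of infinite codimension, an infinite-dimensional cone with lineality space $Z$ and property* (4.1) *exists if and only if $Z$ is finite-dimensional and $X/Z$ is $\omega$-convex.*

COROLLARY 3.1. *Let $(\varphi_i)_{i\in I}$ be a bounded family in $X^*$ with infinite-dimensional span, and suppose $K=\{x\mid\varphi_i(x)\le0,\ i\in I\}$ is infinite-dimensional. Assume that for every $A$ with closed range there is $k$ such that*

$$d_{K\cap\operatorname{Ker}A}(x)\le k\,\omega\Big(\|Ax\|+\sup_i\varphi_i(x)^+\Big),\qquad\|x\|\le1.$$

*Then $Z=\bigcap_i\operatorname{Ker}\varphi_i$ is finite-dimensional and $X/Z$ is $\omega$-convex. In particular $X$ is superreflexive, and $\omega(t)=t^\gamma$ is possible only for $\gamma\le1/2$.*

PROOF. Restrict the estimate to $x\in K$, and apply the first part of Theorem 3, the observation following it, and Nordlander's theorem. ∎

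COROLLARY 3.2. *Let $K$ be a closed convex cone in a Banach space. Every continuous linear mapping with closed range is regular at $0$ relative to $K$, in the sense of* [8], *if and only if $K$ is finitely generated or is an intersection of finitely many closed half-spaces.*

PROOF. Sufficiency follows from (1.1), applied in $X$ or in the finite-dimensional span of $K$.

Conversely, let $K$ satisfy (4.1) with $\omega(t)=t$. By the first part of Theorem 3 and Nordlander's theorem, $K$ or $X/Z$ is finite-dimensional. In both cases $K/Z$ is a pointed finite-dimensional cone satisfying (4.1). By the Minkowski–Weyl theorem, it suffices to show that $K/Z$ is finitely generated. This finite-dimensional fact is known [14, §6.1]; here is a short argument.

We may assume that $K/Z$ has dimension at least two. Let $S$ be a compact base, regarded as a convex body in its affine hull. It is $\omega$-regular, as in the proof of Theorem 3. Consider the compact set of pairs $(z,\varphi)$ in which $\|\varphi\|=1$ and $\varphi$ attains its maximum over $S$ at $z$. Given such a pair, (2.1) provides for each $x\in S$ near $z$ a maximizer $x'$ of $\varphi$ with $\|x'-x\|\le r\,\varphi(x'-x)$. If $(x,\psi)$ is another such pair and $\|\psi-\varphi\|<1/r$, then

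$$0\ge\psi(x'-x)\ge\big(1/r-\|\psi-\varphi\|\big)\|x'-x\|,$$

so $x$ itself maximizes $\varphi$. By compactness, finitely many supporting hyperplanes cover the boundary of $S$. Hence $S$ is a polytope. ∎
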